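# Jeffreys versus Shtarkov distributions: a characterization of the natural exponential families that separate them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bar-Lev, Bshouty, Grünwald and Harremoës constructed infinitely divisible natural exponential families (NEF's) that have a Shtarkov distribution but no Jeffreys distribution. We replace their sufficient condition by a necessary and sufficient one, valid for all NEF's in every dimension. On the line it involves only the masses that the generating measure, or the Lévy measure, gives to dyadic intervals, and these masses determine the minimax regret up to a bounded term. In dimension $d$, the possible coefficients of $\log n$ in the regret of such families fill exactly the interval $[d/2,d]$. We also show that the opposite separation, which is impossible on the line, occurs for every $d\ge2$.

*Keywords:* Jeffreys prior; Lévy measure; Natural exponential family; Regret; Shtarkov distribution; Variance function

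## 1. Introduction

A parametric model has a Jeffreys distribution when its *Jeffreys integral* $J$ is finite. It has a Shtarkov, or normalized maximum likelihood, distribution on samples of size $n$ when its *Shtarkov integral* $S_n$ is finite. For the familiar natural exponential families (NEF's) the two requirements agree, and it was conjectured that they always do [7].

Grünwald and Harremoës [8,9] disproved this by an example. For left-truncated NEF's on the line they also determined when $S_1<\infty$, proved that $J<\infty$ implies $S_1<\infty$, and gave a tail condition sufficient for $J<\infty$; see also [10]. Bar-Lev et al. [2, Theorem 3] then found a general construction. Starting from the variance function (VF) $V$ of a suitable infinitely divisible (i.d.) NEF on $\mathbb R^+$ with $V(\mu)\sim\beta\mu$, they showed that

$$V_1(\mu)=(\mu+1)^2V^2(\log(\mu+1)) \tag{1}$$

is the VF of an i.d. NEF which, restricted to means in $(s,\infty)$, has $S_1<\infty$ and $J=\infty$.

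These results do not say which NEF's behave in this way, or how the behavior affects coding. We establish the following.

(a) The NEF's with $S_1<\infty$ and $J=\infty$ are characterized by an explicit dyadic series on the line (Theorem 3), and by a geometric version of that series in any dimension (Theorem 5).

(b) On the line, $S_n$ is determined up to a constant factor for all these families, and all possible orders of growth are identified (Theorems 3 and 9). In dimension $d$ the range of growth exponents is exactly $[d/2,d]$ (Theorems 7 and 9).

(c) For every $d\ge2$ there are steep i.d. NEF's with a Jeffreys distribution and no Shtarkov distribution (Theorem 10). For isotropic i.d. NEF's with bounded parameter space, the conjectured equivalence holds in the plane and fails in all higher dimensions (Theorem 8).

### Background

The number $\log S_n$ is the minimax regret in universal coding of $n$ observations [15]. If the parameter of a $d$-dimensional NEF is confined to a convex body in the interior of the parameter space, then [7,13]

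$$\log S_n=\frac d2\log\frac n{2\pi}+\log J+o(1). \tag{2}$$

Takeuchi and Barron [16] also treat the whole parameter space of one-dimensional families with finite $J$. When $S_1<\infty$ and $J=\infty$, a minimax code exists for every $n$, but (2) no longer gives its regret. We shall see that the regret of the families (1) is $\frac12\log n+\log\log n+O(1)$, and that in other families even the leading term of (2) changes.

Section 2 formulates the problem and solves it on the line. Section 3 treats several dimensions. Section 4 applies the results to three classes of NEF's.

## 2. Formulation of the problem and the main theorem

Let $\nu$ be a positive Radon measure on $\mathbb R^d$, not concentrated on an affine hyperplane. Put $L(\theta)=\int e^{\theta\cdot x}\nu(dx)$ and $k=\log L$, and assume that $\Theta=\operatorname{int}\{L<\infty\}$ is nonempty. The NEF $\mathcal F$ generated by $\nu$ consists of the laws $P_\theta$ with $\nu$-densities $p_\theta(x)=e^{\theta\cdot x-k(\theta)}$. For a nonempty open convex set $\Omega\subset\Theta$ define

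$$J(\Omega)=\int_\Omega(\det k''(\theta))^{1/2}d\theta,\qquad S_n(\Omega)=\int\sup_{\theta\in\Omega}\prod_{i=1}^np_\theta(x_i)\,d\nu^{\otimes n}.$$

Since $S_1\le S_n\le S_1^n$, finiteness of $S_n$ does not depend on $n$. Our problem is to decide when

$$S_1(\Omega)<\infty\quad\text{and}\quad J(\Omega)=\infty. \tag{3}$$

The letters $c,C$ denote positive constants that may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$.

We use two standard facts about i.d. NEF's. First, $P_\theta$ has a Gaussian covariance $\Sigma$ and a Lévy measure $e^{\theta\cdot x}\Pi(dx)$, with $\Sigma$ and $\Pi$ independent of $\theta$, and

$$k''(\theta)=\Sigma+\int xx^{T}e^{\theta\cdot x}\,\Pi(dx). \tag{4}$$

Second, each of the functions $e^{u\cdot x}$ and $e^{|x|}$ is integrable for an i.d. law if and only if it is integrable over $\{|x|>1\}$ for its Lévy measure [14, Theorem 25.3].

For the rest of this section $d=1$. Let $\theta_+=\sup\Theta$, fix $\theta_0\in\Theta$, and let $(V,M)$ be the VF, so that $M=k'(\Theta)$ and $V(k'(\theta))=k''(\theta)$. The condition studied in [2] is

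$$\sup M=\infty,\qquad\int_s^\infty\frac{\mu}{V(\mu)}\,d\mu<\infty,\qquad\int_s^\infty\frac{d\mu}{V(\mu)^{1/2}}=\infty, \tag{5}$$

where we may take $s=k'(\theta_0)$.

The main theorem rests on two lemmas. Write $\operatorname{ad}(Z)=E|Z-EZ|$, which is a seminorm. The Jeffreys integral integrates a standard deviation over $\Omega$. The first lemma shows that the Shtarkov integral integrates an absolute deviation.

**Lemma 1.** *Let $X_1,\dots,X_n$ be independent with law $P_\theta$. For every open interval $\Omega\subset\Theta$,*

$$S_n(\Omega)=1+\frac12\int_\Omega\operatorname{ad}_\theta(X_1+\dots+X_n)\,d\theta. \tag{6}$$

*Consequently $S_n(\Omega)/\sqrt n\to J(\Omega)/\sqrt{2\pi}$ in $(0,\infty]$.*

**Proof.** The likelihood $f(\theta)=\prod_ip_\theta(x_i)$ is log-concave, hence unimodal. For $[u,v]\subset\Omega$ it follows that

$$\int_u^v|f'(\theta)|\,d\theta=2\max_{[u,v]}f-f(u)-f(v).$$

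Here $f'=(\sum_ix_i-nk')f$. Integrating against $\nu^{\otimes n}$ and letting $[u,v]$ increase to $\Omega$ gives (6).

After division by $\sqrt n$, the integrand in (6) is at most $k''(\theta)^{1/2}$. It tends to $(2k''(\theta)/\pi)^{1/2}$ by the central limit theorem and uniform integrability. The limit follows by dominated convergence if $J(\Omega)<\infty$, and by Fatou's lemma otherwise. $\square$

Put $\varphi(u)=\min(u,\sqrt u)$. This function is increasing, and

$$\min(r,\sqrt r)\,\varphi(u)\le\varphi(ru)\le\max(r,\sqrt r)\,\varphi(u).$$

The second lemma is an application of the classical symmetrization argument.

**Lemma 2.** *Let $r>0$, and let $Z,Z',Z_1,\dots,Z_n$ be integrable and i.i.d.*

(i) *We have $\operatorname{ad}(\sum_iZ_i)\ge\frac r5\,\varphi\big(nP(|Z-Z'|\ge r)\big)$.*

(ii) *If $0\le Z\le2r$, then $\operatorname{ad}(\sum_iZ_i)\le4r\,\varphi\big(nP(Z\ne0)\big)$.*

(iii) *If $W$ is compound Poisson, with jumps in $[r,2r]$ and mean number of jumps $m$, then $\frac r5\varphi(m)\le\operatorname{ad}(W)\le4r\varphi(m)$.*

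**Proof.** Both upper bounds follow from $\operatorname{ad}(Y)\le\min\{2EY,(\operatorname{Var}Y)^{1/2}\}$, valid for $Y\ge0$.

If $N$ is binomial or Poisson with mean $m>0$, then $EN^2\le m+m^2$, and Hölder's inequality gives

$$E\sqrt N\ge\frac{(EN)^{3/2}}{(EN^2)^{1/2}}\ge\frac m{\sqrt{1+m}}\ge\frac{\varphi(m)}{\sqrt2}.$$

Let $Y$ be the sum in (i) or (iii), and let $Y'$ be an independent copy. Then $Y-Y'$ is distributed as a sum of terms with independent fair signs. The number $N$ of terms of modulus at least $r$ is binomial with mean $nP(|Z-Z'|\ge r)$ in (i), and Poisson with mean $2m$ in (iii). Apply Khintchine's inequality $E|\sum\varepsilon_iy_i|\ge(\sum y_i^2/3)^{1/2}$ conditionally on the moduli. This gives

$$2\operatorname{ad}(Y)\ge E|Y-Y'|\ge rE\sqrt N/\sqrt3,$$

and the lower bounds follow because $\sqrt{24}<5$. $\square$

We distinguish two kinds of right end of $\Theta$ and attach to each a summable sequence $(a_j)_{j\ge0}$.

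*Type I:* $\theta_+<\infty$ and $L(\theta_+)<\infty$. Put $a_j=\int_{[2^j,2^{j+1})}e^{\theta_+x}\nu(dx)$.

*Type II:* the support of $\nu$ has a largest point $x_+$, and $\nu(\{x_+\})>0$. Then $\theta_+=\infty$. Put $a_j=\nu\{x:2^{-j-1}\le x_+-x<2^{-j}\}$.

Part (a) of the main theorem is essentially due to Grünwald and Harremoës [8,9]. We include its short proof.

**Theorem 3.** *Let $\mathcal F$ be any NEF on $\mathbb R$, and let $\Omega=(\theta_0,\theta_+)$.*

(a) *$S_1(\Omega)<\infty$ if and only if the right end is of type I or II.*

(b) *In either case, with constants independent of $n\ge1$,*

$$S_n(\Omega)\asymp\sqrt n+\sum_{j\ge0}\min\big(na_j,\sqrt{na_j}\big), \tag{7}$$

*and (3) holds if and only if $\sum_j\sqrt{a_j}=\infty$. Condition (5) holds if and only if the end is of type I and this series diverges.*

(c) *Suppose that $\mathcal F$ is i.d. If $\theta_+<\infty$, put $b_j=\int_{[2^j,2^{j+1})}e^{\theta_+x}\Pi(dx)$. Then (5) holds if and only if*

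$$\theta_+<\infty,\qquad\sum_jb_j<\infty,\qquad\sum_j\sqrt{b_j}=\infty.$$

*Under the first two of these conditions, (7) holds with $b_j$ in place of $a_j$.*

**Proof.** Suppose that $S_1(\Omega)<\infty$. By dominated convergence, $p_\theta$ cannot tend to zero $\nu$-a.e. as $\theta\uparrow\theta_+$. If $\theta_+<\infty$, this forces $L(\theta_+)<\infty$, since otherwise $L(\theta)\to\infty$ by Fatou's lemma. If $\theta_+=\infty$, then $p_\theta(x)\to0$ whenever $\nu((x,\infty))>0$, so the support must have a largest point carrying an atom. This is the necessity in (a). Sufficiency will follow from (7).

To prove (7), we first treat the two types in a common notation.

- For type I put $Y=X$, $t=\theta_+-\theta$, $T=\theta_+-\theta_0$ and $r_j=2^j$. Let $Q(dy)=e^{\theta_+y}\nu(dy)/L(\theta_+)$.
- For type II put $Y=x_+-X$, $t=\theta-\theta_0$, $T=\infty$ and $r_j=2^{-j-1}$. Let $Q$ be the law of $Y$ under $P_{\theta_0}$.

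In both cases $\Omega$ corresponds to $0<t<T$, and $Y$ has the law $Q_t(dy)=e^{-ty}Q(dy)/\ell(t)$. The normalizer $\ell$ is bounded away from $0$ and $\infty$. Indeed, for type I it is positive and continuous on $[0,T]$, and for type II it lies between $Q(\{0\})$ and $1$. With $I_j=[r_j,2r_j)$ we have $Q(I_j)\asymp a_j$, so

$$c\,a_je^{-2tr_j}\le Q_t(I_j)\le Ca_je^{-tr_j}. \tag{8}$$

For the upper bound write $Y=R+\sum_jY1_{I_j}(Y)$. For type I, $R=Y1_{\{Y<1\}}$, and $E_tR^2$ is bounded on $(0,T)$ because $\theta_0\in\Theta$. For type II, $R=Y1_{\{Y\ge1\}}$, and $E_tR^2\le Ce^{-t}$. Thus $\int_0^T(E_tR^2)^{1/2}dt<\infty$ in both cases. Lemma 2(ii) and (8) give

$$\operatorname{ad}_t\Big(\sum_{i\le n}Y_i\Big)\le(nE_tR^2)^{1/2}+C\sum_jr_je^{-tr_j/2}\varphi(na_j).$$

Integrating in $t$ and using (6) proves the upper bound in (7).

For the lower bound, choose $j_0$ so that $1/r_j<T$ and $Q(Y\le r_j/2)\ge c$ for all $j\ge j_0$. For such $j$ and $1/(2r_j)<t<1/r_j$, we have $Q_t(I_j)\ge ca_j$ and $Q_t(Y\le r_j/2)\ge c$. Two independent copies of $Y$ therefore differ by at least $r_j/2$ with probability at least $ca_j$. By Lemma 2(i),

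$$\operatorname{ad}_t\Big(\sum_{i\le n}Y_i\Big)\ge c\,r_j\varphi(na_j).$$

These intervals of $t$ are disjoint, so $S_n\ge c\sum_{j\ge j_0}\varphi(na_j)$. The omitted terms total $O(\sqrt n)$, and $S_n\ge c\sqrt n$ by Lemma 1. This proves (7).

Now divide (7) by $\sqrt n$. Since $\varphi(na_j)/\sqrt n$ increases to $\sqrt{a_j}$, Lemma 1 shows that $J(\Omega)<\infty$ if and only if $\sum\sqrt{a_j}<\infty$.

When $\sup M=\infty$, the two integrals in (5) equal $k(\theta_+-)-k(\theta_0)$ and $J(\Omega)$. Finiteness of the first also gives $\theta_+-\theta_0=\int_s^\infty d\mu/V(\mu)<\infty$, so it is equivalent to type I. Conversely, type I and $J(\Omega)=\infty$ force $\sup M=\infty$, because $J(\Omega)^2\le(\theta_+-\theta_0)(\sup M-s)$ by the Cauchy–Schwarz inequality. This completes (b).

For (c), let $\theta_+<\infty$. By the moment criterion quoted after (4), type I is equivalent to $\sum b_j<\infty$. Assume this. Under $P_{\theta_+-t}$, the sum $X_1+\dots+X_n$ is distributed as a sum $R_n+\sum_jW_j$ of independent variables. Here $W_j$ is compound Poisson and collects the jumps in $I_j$. Its mean number of jumps lies between $nb_je^{-2tr_j}$ and $nb_je^{-tr_j}$. The remainder satisfies

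$$\operatorname{Var}R_n=n\Big(\Sigma+\int_{x<1}x^2e^{\theta x}\Pi(dx)\Big)\le Cn,\qquad\theta\in\Omega.$$

By Jensen's inequality and the triangle inequality,

$$\sup_j\operatorname{ad}(W_j)\le\operatorname{ad}\Big(\sum_iX_i\Big)\le C\sqrt n+\sum_j\operatorname{ad}(W_j).$$

Apply Lemma 2(iii) and integrate over the same intervals as before. This gives (7) with $b_j$ in place of $a_j$. Division by $\sqrt n$ again gives the criterion for $J$. $\square$

**Remark 4.** By (6), $S_n-1$ is additive over adjacent intervals, as is $J$. An interval with compact closure in $\Theta$ has finite $J$ and $S_n\asymp\sqrt n$. The left end of $\Theta$ is handled by the reflection $x\mapsto-x$. Theorem 3 therefore decides (3), and gives the order of $S_n$, for every interval $\Omega$, including $\Omega=\Theta$.

## 3. The problem in several dimensions

In $\mathbb R^d$ the dyadic intervals must be replaced by cells adapted to $\Omega$. Fix a convex function $g$ on $\Omega$ with $\kappa=\sup_\Omega|k-g|<\infty$. One may always take $g=k$, and Remark 6 gives simpler choices. Put

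$$h(x)=\sup_{\theta\in\Omega}\{\theta\cdot x-g(\theta)\}.$$

Let $U$ be the interior of the convex support of $\nu$. The convex conjugate of $k$ is finite on $U$ [3, Theorem 9.1], so $h$ is finite and continuous there. For $x,y\in U$ define

$$D_x(\theta)=h(x)-\theta\cdot x+g(\theta),\qquad K_x=\{\theta\in\Omega:D_x(\theta)<1\},$$

$$\delta(x,y)=\sup_{\theta\in\Omega}\Big|\log\frac{1+D_x(\theta)}{1+D_y(\theta)}\Big|.$$

The function $D_x$ is convex with infimum zero. Since $h$ is bounded near $x$, we have $1+D_x(\theta)\ge c_x(1+|\theta|)$ for some $c_x>0$. Hence $K_x$ is a nonempty bounded open convex set, whose volume we denote by $|K_x|$. It also follows that $\delta$ is a finite metric, continuous for the Euclidean topology.

Choose a maximal set $\{z_j\}\subset U$ with mutual $\delta$-distances at least $1$. It is countable, and the open balls $B_j=\{y:\delta(z_j,y)<1\}$ cover $U$.

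Finally, let $\Delta$ be the determinant of the vectors $(1,x_0),\dots,(1,x_d)$, and let $\bar x$ be the average of $x_0,\dots,x_d$. If these points belong to the support of $\nu$ and $\Delta\ne0$, then $\bar x\in U$. Define a measure on $U$ by

$$\tau(B)=\int_{\{\bar x\in B\}}\Delta^2e^{(d+1)h(\bar x)}\,d\nu^{\otimes(d+1)}.$$

The next proof starts from the representation of $\det k''$ used by Kokonendji and Seshadri [11]. Its geometric step adapts the cap-covering method of convex geometry [1]. The passage from an integral to a sum of square roots is in the spirit of Luecking [12].

**Theorem 5.** *For every NEF on $\mathbb R^d$ and every nonempty open convex $\Omega\subset\Theta$,*

$$J(\Omega)\asymp\sum_j|K_{z_j}|\,\tau(B_j)^{1/2}, \tag{9}$$

*with constants depending only on $d$ and $\kappa$. Thus (3) holds if and only if $\int e^h\,d\nu<\infty$ and the series in (9) diverges.*

**Proof.** Clearly $S_1(\Omega)\asymp\int e^hd\nu$, so only (9) needs proof. Expansion of the determinant gives $E_\theta\Delta^2=(d+1)!\det k''(\theta)$. Therefore

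$$\det k''(\theta)\asymp\int_Ue^{-(d+1)D_y(\theta)}\,\tau(dy). \tag{10}$$

For $y\in B_j$ we have $D_y\ge D_{z_j}/e-1$. By (10) and subadditivity of the square root,

$$(\det k''(\theta))^{1/2}\le C\sum_j\tau(B_j)^{1/2}e^{-D_{z_j}(\theta)/e}.$$

Given $x\in U$, choose $\theta^*$ with $D_x(\theta^*)<1/2$. For $r\ge1$, the homothety with center $\theta^*$ and ratio $1/(2r)$ maps $\{D_x<r\}$ into $K_x$, by convexity. Hence $|\{D_x<r\}|\le(2r)^d|K_x|$, and so $\int_\Omega e^{-D_x/e}d\theta\le C|K_x|$. This proves the upper bound.

For the lower bound, let $\gamma_x$ be the centroid of $K_x$. The set $R_x=(\gamma_x+K_x)/2$ lies in $K_x$ and has volume $2^{-d}|K_x|$. If $\theta\in R_{z_j}$ and $y\in B_j$, then $D_y(\theta)\le2e$. So (10) gives $\det k''\ge c\,\tau(B_j)$ on $R_{z_j}$. It remains to bound, in terms of $d$, the number of sets $R_{z_j}$ that contain a given point.

Suppose that $\theta'\in R_x\cap R_y$. The function $f=1+D_y-D_x$ is affine and positive on $K_x$, and $f(\theta')<2$. As $\theta'$ is the midpoint of $\gamma_x$ and a point of $K_x$, we get $f(\gamma_x)<4$. Minkowski's centroid theorem says that $\gamma_x-(\theta-\gamma_x)/d\in\overline{K_x}$ for all $\theta\in K_x$. Since $f$ is nonnegative at that point,

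$$f(\theta)\le(d+1)f(\gamma_x)\le4(d+1),\qquad\theta\in K_x.$$

Now take any $\theta\in\Omega$, with $\theta^*$ as above, and put $\lambda=1/(2+2D_x(\theta))$. The point $(1-\lambda)\theta^*+\lambda\theta$ belongs to $K_x$, and $f(\theta^*)>0$. Hence $\lambda f(\theta)\le4(d+1)$. With $\Lambda=8d+9$, this and the symmetric argument give

$$\Lambda^{-1}(1+D_x)\le1+D_y\le\Lambda(1+D_x)\quad\text{on }\Omega. \tag{11}$$

Consider all $z_j$ with $\theta'\in R_{z_j}$, and call one of them $x$. The functions $u_j=(D_{z_j}-D_x)/(1+D_x)$ have affine numerators, so they lie in a space of dimension $d+1$. By (11), their supremum norms are at most $\Lambda$. If $i\ne j$, then at some point of $\Omega$ one of $1+D_{z_i}$ and $1+D_{z_j}$ is at least twice the other. So (11) also gives $\|u_i-u_j\|_\infty\ge1/\Lambda$. Comparison of volumes shows that there are at most $(1+2\Lambda^2)^{d+1}$ such functions. $\square$

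**Remark 6.** If $S_1(\Omega)<\infty$, then $g$ can be taken to be the support function of a compact set. Indeed, the set $A=\{x:|x|\le r,\ \sup_\Omega p_\theta(x)\le r\}$ is compact, and for large $r$ it satisfies $P_\theta(A)\ge1/2$ throughout $\Omega$. For $g(\theta)=\max_{x\in A}\theta\cdot x$ we obtain

$$\frac1{2\nu(A)}\le e^{g(\theta)-k(\theta)}\le r.$$

In particular, if $\Omega$ is also bounded, then $k$ is bounded on $\Omega$ and $g=0$ is allowed.

The choice $g=0$ also works if $\nu$ is a finite measure on $[0,\infty)^d$ with an atom at $0$, and $\Omega=(-\infty,0)^d$. Then $h=0$ on $[0,\infty)^d$, so $S_1(\Omega)<\infty$. In coordinates, $|K_x|=1/(d!\,x_1\cdots x_d)$ and $\delta(x,y)=\max_i|\log(x_i/y_i)|$. Each ball $B_j$ meets boundedly many dyadic boxes, and conversely. So (3) holds exactly when

$$\sum_{m\in\mathbb Z^d}2^{-(m_1+\dots+m_d)}\,\tau\Big(\prod_i[2^{m_i},2^{m_i+1})\Big)^{1/2}=\infty.$$

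We next bound the regret when $J$ may be infinite. The counting argument comes from sample compression and from scenario optimization [5].

**Theorem 7.** *For every NEF on $\mathbb R^d$, every nonempty open convex $\Omega\subset\Theta$ and every $n\ge d$,*

$$S_n(\Omega)\le\binom nd S_1(\Omega)^d.$$

*Hence, if $S_1(\Omega)<\infty$, then $\frac d2\log n-O(1)\le\log S_n(\Omega)\le d\log n+O(1)$.*

**Proof.** The lower bound follows from (2), applied to a ball inside $\Omega$. For the upper bound, monotone convergence allows us to restrict the supremum defining $S_n$ to a compact convex set $G\subset\Omega$.

Let $m$ be the measure $\nu(dx)\,du$ on the pairs $w=(x,u)$ with $0<u\le\max_Gp_\theta(x)$. Its total mass is at most $S_1(\Omega)$. The sets $G_w=\{\theta\in G:p_\theta(x)\ge u\}$ are compact and convex, and

$$m\{w:\theta\in G_w\}=1\quad\text{for every }\theta\in G. \tag{12}$$

Let $E$ be the set of $(w_1,\dots,w_n)$ with $\bigcap_iG_{w_i}\neq\emptyset$. Its section at $(x_1,\dots,x_n)$ contains the box $\prod_i(0,p_\theta(x_i)]$ for every $\theta\in G$. Thus $S_n(G)\le m^{\otimes n}(E)$.

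For $I\subset[n]=\{1,\dots,n\}$, let $\rho_I$ be the distance from $0$ to $\bigcap_{i\in I}G_{w_i}$, with value $\infty$ if this set is empty. It is a lower semicontinuous function of $(w_i)$, hence Borel. On $E$, the sets $G_{w_i}$ have a common point, but have none in the open ball of radius $\rho_{[n]}$ about $0$. Helly's theorem, applied to these sets and the ball, gives $I$ with $|I|=d$ and $\rho_I=\rho_{[n]}$.

For such $I$, the unique point of $\bigcap_{i\in I}G_{w_i}$ nearest to $0$ belongs to every $G_{w_i}$. That point depends only on $(w_i)_{i\in I}$. By (12), every section of $\{\rho_I=\rho_{[n]}<\infty\}$ with these coordinates fixed has measure at most $1$. The set itself therefore has measure at most $S_1(\Omega)^d$. Summing over $I$ finishes the proof. $\square$

Under rotational symmetry both integrals are again governed by a single dyadic sequence, and the role of the dimension becomes visible.

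**Theorem 8.** *Let $d\ge2$. Let $\nu$ be an i.d. probability invariant under orthogonal maps, with $\Theta$ equal to the open unit ball. Put $b_j=\int_{2^j\le|x|<2^{j+1}}e^{|x|}\Pi(dx)$ for $j\ge0$. Then*

$$S_1(\Theta)<\infty\iff\sum_jb_j<\infty,$$

$$J(\Theta)<\infty\iff\sum_j2^{-j(d-1)(d-2)/4}\,b_j^{d/2}<\infty.$$

*In this class the two distributions exist simultaneously when $d=2$. When $d\ge3$, existence of the Shtarkov distribution is strictly the stronger requirement.*

**Proof.** Jensen's inequality gives $k\ge0$, so $\sup_\Theta p_\theta(x)\le e^{|x|}$. If $S_1(\Theta)<\infty$, then $k$ is bounded by Remark 6, so $\sup_\Theta p_\theta(x)\ge ce^{|x|}$. Thus $S_1(\Theta)<\infty$ if and only if $\int e^{|x|}d\nu<\infty$, which is equivalent to $\sum b_j<\infty$.

At $\theta=(1-t)e_1$, $0<t\le1/2$, the matrix $k''$ is diagonal with entries $\lambda_1,\lambda_2,\dots,\lambda_2$. For $u$ uniform on the unit sphere and $r\ge1/2$, Laplace's method gives

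$$E\,u_1^2e^{ru_1}\asymp e^rr^{-(d-1)/2},\qquad E\,u_2^2e^{ru_1}\asymp e^rr^{-(d+1)/2}.$$

Insert these estimates in (4), with $r=(1-t)|x|$, and put $m_j=2^{-j(d-1)/2}b_j$. The Gaussian part and the jumps with $|x|<1$ contribute a bounded amount. Hence

$$c\sum_j4^jm_je^{-t2^{j+1}}\le\lambda_1\le C\Big(1+\sum_j4^jm_je^{-t2^j}\Big),$$

and the same holds for $\lambda_2$ with $2^j$ in place of $4^j$. So for $2^{-i-1}<t\le2^{-i}$, $i\ge1$, both $4^{-i}\lambda_1$ and $2^{-i}\lambda_2$ lie between $cm_i$ and $C\tilde m_i$, where

$$\tilde m_i=2^{-i}+\sum_j2^{-|i-j|}m_j.$$

Put $q=1-1/d$. The corresponding spherical shell contributes to $J$ between $c(2^{iq}m_i)^{d/2}$ and $C(2^{iq}\tilde m_i)^{d/2}$. Moreover,

$$2^{iq}\tilde m_i\le2^{-i/d}+\sum_j2^{-|i-j|/d}\,2^{jq}m_j.$$

By Young's convolution inequality in $\ell^{d/2}$, $J(\Theta)$ is finite if and only if $\sum_j(2^{jq}m_j)^{d/2}$ is finite. This is the stated series. For $d\ge3$, the choice $b_j=1$ shows that the implication is strict. $\square$

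## 4. Constructions of classes of NEF's separating the two integrals

We first compute the regret of the families (1). We then realize every possible order of growth on the line, and finally reverse the separation.

**Class 1:**

Consider a NEF on $\mathbb R$ with $V(\mu)\sim\eta\mu^2(\log\mu)^\alpha$ as $\mu\to\infty$, where $\eta>0$ and $1<\alpha\le2$. It satisfies (5). In the notation of the proof of Theorem 3,

$$t=\int_\mu^\infty\frac{du}{V(u)}\sim\frac1{\eta\mu(\log\mu)^\alpha},$$

so $\log\mu\sim\log(1/t)$. We have $\mu^2=o(V(\mu))$ and $\ell(t)\to1$, and negative values of $Y$ contribute a bounded amount to $E_tY^2$. Therefore

$$\int_0^\infty y^2e^{-ty}Q(dy)\sim V(\mu)\sim\frac1{\eta t^2(\log(1/t))^\alpha},\qquad t\downarrow0.$$

Karamata's Tauberian theorem [6, XIII.5] states that a measure on $[0,\infty)$ with Laplace transform asymptotic to $t^{-2}l(1/t)$, with $l$ slowly varying, gives $[0,x]$ a mass asymptotic to $x^2l(x)/2$. Apply this to $y^2Q(dy)$ and subtract the values at consecutive powers of two. We obtain $a_j\asymp j^{-\alpha}$ for large $j$. Splitting the series (7) at $j=n^{1/\alpha}$ gives, for $\Omega=(\theta_0,\theta_+)$,

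$$\log S_n(\Omega)=\begin{cases}\frac12\log n+\log\log n+O(1),&\alpha=2,\\[2pt]\frac1\alpha\log n+O(1),&1<\alpha<2.\end{cases}$$

All the families (1) have $\alpha=2$.

**Class 2:**

For a summable sequence of positive numbers $b_j$ with $\sum\sqrt{b_j}=\infty$, consider the compound Poisson NEF on the nonnegative integers with

$$k(\theta)=\sum_{j\ge0}b_j\big(e^{2^j\theta}-1\big).$$

The Cauchy–Schwarz inequality gives $\sum2^jb_j=\infty$, so $\Theta=(-\infty,0)$. After reflection, the left end is of type II with all $a_j=0$. By Theorem 3(c) and Remark 4, the whole family satisfies (3), with no truncation of the mean domain, and

$$S_n(\Theta)\asymp\sqrt n+\sum_j\varphi(nb_j). \tag{13}$$

This class exhibits every possible order of growth. Call $f:[1,\infty)\to(0,\infty)$ *admissible* if it is concave, nondecreasing and unbounded, and $f(u)=o(u)$.

**Theorem 9.** *Every NEF on $\mathbb R$ satisfying (3) has $S_n(\Omega)\asymp\sqrt n\,f(\sqrt n)$ for some admissible $f$. Every admissible $f$ arises in this way from a full family of Class 2. For every $d\ge1$ and $\xi\in[d/2,d]$, there is an i.d. NEF on $\mathbb R^d$ satisfying (3) with $\Omega=\Theta$ and*

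$$\log S_n(\Theta)=(\xi+o(1))\log n.$$

*No other value of $\xi$ is possible.*

**Proof.** For the first assertion, use (7) and Remark 4 with $f(u)=1+\sum_j\min(ua_j,\sqrt{a_j})$. The sum includes the sequences of those ends of $\Omega$ that are ends of $\Theta$. This function is concave and nondecreasing. It is unbounded because $\sum\sqrt{a_j}=\infty$, and it is $o(u)$ by dominated convergence.

Conversely, let $f$ be admissible. The slopes $s_m=(f(2^m)-f(2^{m-1}))/2^{m-1}$, $m\ge1$, are positive and nonincreasing, with limit zero. Put $\varepsilon_m=s_m-s_{m+1}$ and

$$F(u)=\sum_{m\ge1}\varepsilon_m\min(u,2^m).$$

Then $F$ has slope $s_m$ on $(2^{m-1},2^m)$, so $F-f$ is constant along $u=1,2,4,\dots$. Both functions are positive, nondecreasing and unbounded, and $F(2u)\le2F(u)$. Hence $F\asymp f$.

Let $(b_j)$ list each number $4^{-m}$ exactly $\lfloor4^m\varepsilon_m\rfloor$ times. Then $\sum b_j\le s_1$ and

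$$F(u)-1\le\sum_j\min(ub_j,\sqrt{b_j})\le F(u).$$

In particular $\sum\sqrt{b_j}=\infty$, and (13) gives $S_n(\Theta)\asymp\sqrt nf(\sqrt n)$.

Passing to the product of $d$ copies raises both $S_n$ and $J$ to the power $d$. Take $f(u)=u^{2\xi/d-1}$ for $d/2<\xi<d$. For $\xi=d/2$ take $f(u)=1+\log u$, and for $\xi=d$ take $f(u)=u/(2+\log u)$. Theorem 7 excludes all other values. $\square$

**Class 3:**

Let $d\ge2$ and $1-1/d<\gamma<1$. Let $N$ be standard normal on $\mathbb R^d$, let $W$ be standard exponential, and let $Z$ be tempered stable with $\log Ee^{sZ}=1-(1-s)^\gamma$ for $s\le1$. Take these variables independent. The vector $\sqrt{2Z}\,N$ has a normal tempered stable law (cf. [4]), which is i.d. by subordination. Thus $\sqrt{2Z}\,N+We_1$ generates an i.d. NEF with

$$k(\theta)=1-(1-|\theta|^2)^\gamma-\log(1-\theta_1),\qquad\Theta=\{|\theta|<1\}. \tag{14}$$

The family is steep, since $\theta\cdot k'(\theta)\to\infty$ as $|\theta|\to1$.

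**Theorem 10.** *The families (14) satisfy $J(\Theta)<\infty$ and $S_n(\Theta)=\infty$ for all $n$. Hence $J<\infty$ implies $S_1<\infty$ for all NEF's on $\mathbb R^d$ if and only if $d=1$.*

**Proof.** As $r\uparrow1$ we have $k(re_1)\to\infty$, so $p_{re_1}\to0$ pointwise. By dominated convergence these densities have no integrable majorant. Thus $S_n\ge S_1=\infty$.

Put $w=1-|\theta|^2$. Then $k''=H+(1-\theta_1)^{-2}e_1e_1^T$, where

$$H=2\gamma w^{\gamma-1}\big(I+2(1-\gamma)\theta\theta^T/w\big).$$

Let $H'$ be $H$ without its first row and column. Since $\det k''=\det H+(1-\theta_1)^{-2}\det H'$,

$$(\det k'')^{1/2}\le(\det H)^{1/2}+(1-\theta_1)^{-1}(\det H')^{1/2}.$$

The first term is at most $Cw^{-(d(1-\gamma)+1)/2}$, which is integrable over $\Theta$ because $d(1-\gamma)<1$.

For the second term, write $(\theta_2,\dots,\theta_d)=\rho z$, where $\rho=(1-\theta_1^2)^{1/2}$ and $|z|<1$. Then $w=\rho^2(1-|z|^2)$, and

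$$(\det H')^{1/2}\le C\rho^{(\gamma-1)(d-1)}(1-|z|^2)^{-((d-1)(1-\gamma)+1)/2}.$$

The factor involving $z$ is integrable, and the Jacobian is $\rho^{d-1}$. So the integral of the second term is at most

$$C\int_{-1}^1\frac{(1-\theta_1^2)^{\gamma(d-1)/2}}{1-\theta_1}\,d\theta_1,$$

which is finite because $d\ge2$.

For $d=1$ the implication is that of [9, Theorem 2]. It also follows from (6), which gives $S_1\le1+J/2$. $\square$
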